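# Regret Analysis of Retry-Based Exploration: Logarithmically Many Retries Replace Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMax explores by favoring actions that improve on the best of several virtual retries under the posterior. Its regret has been analyzed for independent Gaussian arms, but it was designed for reinforcement learning, where there are exponentially many policies. We determine how many retries exploration requires in general. We introduce Power ReMax, which keeps the balance condition of ReMax and raises the improvement over $r$ retries to the power $2r$. It uses the exact posterior and no bonus. For a model class of log-size $L$ and generalized eluder dimension $d$, its frequentist regret is $O\big(e^{L/(2r)}\sqrt{d(L+r\log T)T}\big)$. About $L$ retries therefore give the guarantee of optimism, up to logarithmic factors. We obtain polynomial regret in tabular Markov decision processes and $\widetilde O(d\sqrt T)$ regret in linear bandits. No shift-invariant balance rule with $r$ retries can guarantee a smaller exponential factor, and ReMax itself needs a budget exponential in $L$. With one retry, Power ReMax attains the Lai–Robbins bound on every Gaussian bandit, including those with tied means. Finally, a balance rule has sublinear regret on Gaussian bandits if and only if it does not penalize a lone failure. Up to a monotone change of reward scale, ReMax is the only monotone two-draw objective that learns.

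## 1 Introduction

Most regret guarantees for structured decision problems rest on optimism. The learner either maximizes over a confidence set (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013) or tilts its posterior toward high-value models (Zhang, 2022). Sampling from the unmodified posterior is not enough. If the true model has prior mass $e^{-L}$, Thompson sampling can have regret of order $e^{L/2}\sqrt T$ (Liu and Li, 2016). In linear bandits, it can fail for a time exponential in the dimension (Hamidi and Bayati, 2020).

Retries have been proposed as a replacement for optimism. ReMax scores a policy by the posterior expected best of $M$ draws (Nishimori et al., 2026), and related pass@$k$ objectives are used to train language models (Walder and Karkhanis, 2025). Poiani et al. (2026) study max@$k$ as the goal of learning. Our concern is its use as a means of exploration, with performance measured by ordinary regret.

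Tong et al. (2026) gave the first such analysis, for independent Gaussian arms. They showed that ReMax equalizes expected improvement across its support. They deduced an instance-dependent $O(\sqrt{T\log T})$ bound, and asymptotic optimality when $M=2$ and all means are distinct. They also identified an obstacle: nearly tied arms keep improving on each other, which can exclude an underestimated optimal arm. Their bounds worsen as $M$ grows. This leaves open what additional retries are for, and whether retries can explore large structured problems.

We answer both questions by keeping their balance condition and changing the exponent of the improvement. With $r=M-1$ retries, the factor $e^{L/2}$ of Thompson sampling is replaced by its $r$-th root, and this exponent is optimal.

**Contributions**

1. We prove a frequentist regret bound for Power ReMax on general model classes (Theorem 1). We apply the method to tabular Markov decision processes (MDPs) and linear bandits (Corollary 1 and Theorem 2).
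2. We prove a matching exponential factor in a lower bound for all shift-invariant balance rules. We also prove an exponential lower bound on the budget of ReMax (Theorem 3).
3. We prove that Power ReMax with one retry is asymptotically optimal on every Gaussian instance (Theorem 4).
4. We characterize the balance rules that have sublinear regret on Gaussian bandits (Theorem 5).

## 2 The Power ReMax Algorithm

### 2.1 Setting

There are $K$ actions, which may be entire policies. A model $m\in\mathcal M$ assigns to each action $a$ a density $P_m(\cdot\mid a)$ for the observation. The observation includes a reward, whose mean is $f_m(a)$. The true model $m^\star\in\mathcal M$ is fixed. We write $\mu_a:=f_{m^\star}(a)$ and $\Delta_a:=\max_b\mu_b-\mu_a$, and $\Delta_{\min}$ denotes the smallest positive gap.

The learner plays $I(t)$ at round $t$ and incurs $\mathrm{Reg}(T):=\sum_{t\le T}\Delta_{I(t)}$. Let $N_a(t)$ count the plays of $a$ before round $t$. The prior is $\Pi_0$ and the posterior before round $t$ is $\Pi_{t-1}$. We write $\theta=(f_m(a))_{a\in[K]}$ for the value vector of a posterior sample $m$.

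The *Gaussian bandit* is the setting of Tong et al. (2026), with arbitrary ties allowed. Rewards are independent $\mathcal N(\mu_i,1)$ variables and each arm is first pulled once. The posterior is then $\bigotimes_i\mathcal N(\hat\mu_i(t),1/N_i(t))$, where $\hat\mu_i(t)$ is the empirical mean.

### 2.2 Advantages and Sampling Rule

Fix an integer $r=M-1\ge1$. An *advantage* is a function $\psi(x;\mathbf y)$ that scores a value $x$ against $r$ other values $\mathbf y$. We require it to be continuous, of at most exponential growth, symmetric in $\mathbf y$, and nondecreasing in $x$. We also require $\psi(x;y\mathbf 1)>\psi(y;y\mathbf 1)$ whenever $x>y$.

Given a distribution $\pi$ on $[K]$, draw $A_1,\dots,A_r$ from $\pi$, independently of each other and of $\theta$. Put

$$s_a(\pi):=\mathbb E\,\psi(\theta_a;\theta_{A_1},\dots,\theta_{A_r}).$$

We call $\pi$ *balanced* if every action in its support maximizes $s_a(\pi)$. This is a symmetric equilibrium of a finite symmetric game, so a balanced distribution exists (Nash, 1951). A *$\psi$-algorithm* selects a balanced $\pi_t$ for $\Pi_{t-1}$, measurably in the history, and draws $I(t)\sim\pi_t$.

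ReMax is the case $\psi=(x-\max\mathbf y)_+$, by Proposition 1 of Tong et al. (2026). More generally, suppose a symmetric function $u$ of $M$ values is an advantage. The objective $\mathbb E\,u(\theta_{A_1},\dots,\theta_{A_M})$ then has partial derivatives $Ms_a(\pi)$, so its maximizers are balanced for $\psi=u$. The group-normalized advantage of Shao et al. (2024), with a positive constant added to its denominator, is another example.

**Power ReMax** uses $\psi=(x-\max\mathbf y)_+^{p}$ with $p:=2r$. For this advantage, write

$$W:=\max_{k\le r}\theta_{A_k},\qquad S_a:=s_a(\pi)^{1/p}=\|(\theta_a-W)_+\|_p .$$

Our finite-time bounds need only approximate balance. For $\kappa\ge1$, we call $\pi$ *$\kappa$-balanced* if

$$\max_a S_a\le\kappa\min_{j\in\operatorname{supp}\pi}S_j .$$

### 2.3 Balance Implies Optimism

An optimistic algorithm has regret bounded by the uncertainty of the action that it plays. Balanced distributions have the same property.

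**Proposition 1 (Regret is controlled by on-policy uncertainty).** *Let $\pi$ be $\kappa$-balanced under a distribution $\Pi$. Let $J_1,\dots,J_K$ be any closed intervals, of lengths $w_1,\dots,w_K$, such that $\|\operatorname{dist}(\theta_a,J_a)\|_p\le\eta$ for all $a$. Then*

$$\max_aS_a\le B:=\kappa\Big[\Big(\sum_a\pi_aw_a^2\Big)^{1/2}+3\eta\Big].\tag{1}$$

*If also $\Pi(\|\theta-\mu\|_\infty\le\varepsilon)\ge\rho$ for some $\varepsilon,\rho>0$, then*

$$\pi(\{a:\Delta_a\ge x\})\le\frac{4B^2\rho^{-1/r}}{x^2}\quad(x\ge4\varepsilon),\qquad \sum_a\pi_a\Delta_a\le4\varepsilon+4B\rho^{-1/(2r)}.\tag{2}$$

The intervals appear only in the analysis, and neither bound depends on $K$. Inequality (1) plays the role of the bound on the common marginal improvement in Tong et al. (2026). Its proof, in Appendix A, needs neither independence nor Gaussianity.

**Discussion 1 (Difference from generalized expected improvement).** Schonlau et al. (1998) introduced powers of the improvement to make global optimization more exploratory. They measure improvement over the best past observation. Here it is measured over retries from the current policy, and the power is tied to the number of retries. Theorem 3 shows that both ingredients matter. A large power with few retries fails, and so do polynomially many retries with power one.

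### 2.4 Two-Action Policies

Power ReMax is defined by a fixed point rather than by a maximization. An approximate fixed point is nevertheless explicit. Let $g(a,b):=\|(\theta_a-\theta_b)_+\|_p$.

**Proposition 2 (Two actions suffice).** *For every posterior with finite $p$-th moments, a $10$-balanced distribution on at most two actions can be found from the matrix $g$ in $O(K^2)$ operations.*

*If $\theta$ is jointly Gaussian, let $b$ maximize the posterior mean and let $a$ maximize $g(\cdot,b)$. Then the distribution on $\{a,b\}$ with $\pi_a:\pi_b=g(a,b)^2:g(b,a)^2$ is $3$-balanced. When $g(a,b)=0$, take $\pi_b=1$.*

The Gaussian construction resembles the leader–challenger rule of Qin et al. (2017), and it needs $O(K)$ one-dimensional integrals. For other posteriors, $g$ depends on small tail probabilities and may be costly to evaluate. In an MDP, $K$ is exponential. Our results concern regret and retry budgets, and we do not claim a polynomial running time in these cases.

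## 3 Regret Analysis

All regret bounds are frequentist. Unless stated otherwise, $C$ is a universal constant and $T\ge2$.

### 3.1 Main Results

For the general bound, suppose that rewards lie in $[0,1]$. Write $m\preceq m'$ if $P_m(o\mid a)\le e^{1/T}P_{m'}(o\mid a)$ for all $a$ and $o$. Define the squared Hellinger distance

$$D_m^2(a):=\int\Big(\sqrt{P_m(o\mid a)}-\sqrt{P_{m^\star}(o\mid a)}\Big)^2\,\mathrm do .$$

We say that the problem has *complexity $(L,d)$*, where $L,d\ge1$, if the following hold.

- **(A1)** $\Pi_0(\{m:m^\star\preceq m\})\ge e^{-L}$.
- **(A2)** There is a set $\mathcal M_0\subseteq\mathcal M$ of size at most $e^L$ such that every $m$ satisfies $m\preceq\bar m$ for some $\bar m\in\mathcal M_0$.
- **(A3)** For every action sequence $a_1,\dots,a_T$,
$$\sum_{t=1}^T\sup_{m\in\mathcal M}\frac{(f_m(a_t)-\mu_{a_t})^2}{1+\sum_{s<t}D_m^2(a_s)}\le d .$$

Conditions (A1) and (A2) are prior-mass and entropy conditions in the style of Ghosal et al. (2000). A finite class with the uniform prior satisfies them with $L=\max\{1,\log|\mathcal M|\}$. Condition (A3) is a Hellinger form of the generalized eluder dimension (Agarwal et al., 2023).

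**Theorem 1 (Finite-time regret bound for Power ReMax).** *Suppose that the problem has complexity $(L,d)$ and that every $\pi_t$ is $\kappa$-balanced under the exact posterior. Then*

$$\mathbb E[\mathrm{Reg}(T)]\le C\kappa\,e^{L/(2r)}\sqrt{d\,(L+r\log T)\,T}.$$

*If $r\ge2$, then also*

$$\mathbb E[\mathrm{Reg}(T)]\le\frac{C\kappa^2e^{L/r}\,d\,(L+r\log T)}{\Delta_{\min}} .$$

With $r=\lceil L\rceil$, the first bound is $O(\kappa\sqrt{dLT\log T})$. Up to logarithmic factors, this is the rate that eluder-dimension analyses give for optimistic algorithms. For a finite class, this choice of $r$ does not depend on the horizon.

**Corollary 1 (Tabular MDPs).** *Consider an episodic MDP with $\mathsf S$ states, $\mathsf A$ controls, horizon $H$ and a fixed initial state. Rewards are known and have total in $[0,1]$. The stage-dependent transition rows are unknown and have independent uniform priors. Power ReMax over deterministic Markov policies, with $r=\lceil\mathsf S^2\mathsf AH\log(3\mathsf SHT)\rceil$ and $\kappa=O(1)$, has expected regret $\widetilde O(\mathsf S^{3/2}\mathsf AH^{3/2}\sqrt T)$ over $T$ episodes on every such MDP.*

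This bound is polynomial but not minimax. In linear bandits, the method reaches the minimax rate (Lattimore and Szepesvári, 2020, Chapter 24) up to logarithmic factors, without inflating the posterior.

**Theorem 2 (Linear bandits).** *At each round, let a finite action set in the unit ball of $\mathbb R^d$ be chosen, possibly adaptively. Let the reward of $a$ be $\langle a,\vartheta^\star\rangle$ plus conditionally $1$-sub-Gaussian noise, where $\|\vartheta^\star\|\le1$. Use the prior $\mathcal N(0,I)$ and the unit-variance Gaussian likelihood. If $T\ge d$, $r=\lceil d\log T\rceil$ and every $\pi_t$ is $\kappa$-balanced, then the regret against the best available actions satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le C\kappa\,d\sqrt T\log^{3/2}T .$$

We next show that the exponential factor in Theorem 1 cannot be improved. Call $\psi$ *shift-invariant* if $\psi(x+c;\mathbf y+c\mathbf 1)-\psi(x;\mathbf y)$ never depends on $x$. This covers all powers of the improvement and group-normalized advantages. It also covers every advantage that is a weighted sum of order statistics.

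**Theorem 3 (Lower bounds on the retry budget).** *Let $r\ge1$, $L\ge3$ and $d=2+\log T$.*

*(a) There is a two-action problem of complexity $(L,d)$ on which, for every shift-invariant advantage $\psi$, some $\psi$-algorithm has*

$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac1{224}\min\big\{T,\;e^{L/(2r)}\sqrt T\big\}.$$

*This holds for every $\psi$-algorithm that gives probability at least $1/2$ to an action whose posterior mean is strictly larger.*

*(b) If $M\le e^L/(11T)$, there is a problem of complexity $(L,d)$ on which ReMax with $M$ draws has regret $T/4$.*

By (a), a budget $r\le L/\log T$ permits linear regret. The budget $r=\lceil L\rceil$ is therefore optimal up to a factor of order $\log T$.

To compare the two algorithms, take $M=\lceil\log T\rceil+2$ and $L=\log(11MT)$ in (b). That problem has $\Delta_{\min}=1/4$. Power ReMax has regret $O(\log^3T)$ on it, while ReMax has regret $T/4$ with the same prior and the same budget.

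The change of exponent also removes the separation assumption of Tong et al. (2026).

**Theorem 4 (Asymptotic regret bound for Power ReMax).** *On every Gaussian bandit, exactly balanced Power ReMax satisfies, for each suboptimal arm $j$,*

$$\limsup_{T\to\infty}\frac{\mathbb E[N_j(T+1)]}{\log T}\le\frac{2r}{\Delta_j^2}.$$

*For $r=1$, it follows that $\mathbb E[\mathrm{Reg}(T)]/\log T\to\sum_{j:\Delta_j>0}2/\Delta_j$, which is the Lai–Robbins constant.*

Our last result explains why a retry structure is needed. Call $\psi$ *forgiving* if

$$\psi(y;x\mathbf 1)=\psi(x;x\mathbf 1)\qquad\text{for all }y<x .$$

In words, one bad draw among otherwise equal draws is not penalized.

**Theorem 5 (Characterization of the rules that learn).** *If $\psi$ is forgiving, every $\psi$-algorithm has $\mathbb E[\mathrm{Reg}(T)]=o(T)$ on every Gaussian bandit. Otherwise, every $\psi$-algorithm has $\liminf_T\mathbb E[\mathrm{Reg}(T)]/T>0$ on some two-armed Gaussian bandit.*

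*In particular, let $u(x,y)$ be a symmetric advantage. Maximizing $\mathbb E\,u(\theta_{A_1},\theta_{A_2})$ gives sublinear regret on all Gaussian bandits if and only if $u(x,y)=\varphi(\max\{x,y\})$ for a strictly increasing $\varphi$.*

For example, balancing a group-normalized advantage under the exact posterior gives linear regret on some instance, whatever the group size.

### 3.2 Proof Sketch

**Finite-Time Regret.** Consider the supported action whose interval has the lowest upper endpoint. It can beat another supported action $a$ by at most $w_a$. Its improvement over $r$ retries, raised to the power $2r$, is therefore at most $\prod_kw_{A_k}^2$, which has mean $(\sum_a\pi_aw_a^2)^r$. Balance transfers this bound to the optimal action.

In the other direction, the posterior is near the truth with probability $\rho$. The score of the optimal action is therefore at least $\rho\,[x^2\pi(\Delta\ge x)/4]^r$. Taking $r$-th roots turns an exponentially small $\rho$ into a constant.

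**Lower Bounds.** Suppose that an uncertain action has probability $q$. The cost of playing it when it is bad is a polynomial of degree at most $r$ in $q$. This cost cannot vanish faster than $q^r$, so posterior odds $O$ support an exploration probability of at most $O^{1/r}$. For ReMax, we use the near-tie effect observed by Tong et al. (2026). Differences of size $1/T$ among decoy actions outweigh an unlikely large improvement.

**Asymptotic Regret.** For Power ReMax, ties produce values of $S_a^2$ of order $1/t$. An arm whose posterior upper tail has mass $\rho$ is then excluded for about $1/\rho$ rounds, compared with $1/\rho^2$ for ReMax. The shorter delay is integrable over the reward noise.

**Characterization.** A rule that penalizes a lone failure stops sampling an inferior arm after finitely many observations. Those observations could also have come from an optimal arm. This is the incomplete-learning phenomenon of Rothschild (1974).

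## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Let $\tilde\theta_a$ be the projection of $\theta_a$ onto $J_a$, and let $\widetilde W:=\max_k\tilde\theta_{A_k}$. Choose $j\in\operatorname{supp}\pi$ to minimize $\max J_j$. For every $a\in\operatorname{supp}\pi$,

$$\tilde\theta_j-\tilde\theta_a\le\max J_j-\min J_a\le w_a .$$

Hence $(\tilde\theta_j-\widetilde W)_+^{2r}\le\prod_{k\le r}w_{A_k}^2$. Since the draws are independent,

$$\|(\tilde\theta_j-\widetilde W)_+\|_p\le\Big(\sum_a\pi_aw_a^2\Big)^{1/2}.$$

Moreover, $|W-\widetilde W|^p\le\sum_k|\theta_{A_k}-\tilde\theta_{A_k}|^p$, so $\|W-\widetilde W\|_p\le r^{1/(2r)}\eta\le2\eta$. We also have $\|\theta_j-\tilde\theta_j\|_p\le\eta$. Minkowski's inequality gives $S_j\le B/\kappa$, and $\kappa$-balance proves (1).

Now let $a^\star$ be optimal and let $x\ge4\varepsilon$. If $\|\theta-\mu\|_\infty\le\varepsilon$ and all $r$ draws have gap at least $x$, then $\theta_{a^\star}-W\ge x-2\varepsilon\ge x/2$. Therefore

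$$B^{2r}\ge S_{a^\star}^{2r}\ge\rho\;\pi(\{a:\Delta_a\ge x\})^r\,(x/2)^{2r}.$$

Taking $r$-th roots proves the first part of (2). The second part follows by integrating over $x$ and using $\int_0^\infty\min\{1,c^2/x^2\}\,\mathrm dx=2c$. ∎

### A.2 Proof of Proposition 2

Put $h(b):=\max_cg(c,b)$. Minkowski's inequality gives

$$g(a,c)\le g(a,b)+g(b,c),\qquad h(c)\le h(b)+g(b,c).\tag{3}$$

If $h(b)=0$, the point mass at $b$ is balanced.

**A balanced pair.** Suppose that $g(a,b)$ and $g(b,a)$ are both at least $\delta>0$. Put all the mass on $\{a,b\}$, with $\pi_a:\pi_b=g(a,b)^2:g(b,a)^2$. Action $a$ improves on $W$ only if every draw is $b$, so $S_a=\sqrt{\pi_b}\,g(a,b)$. The same reasoning applies to $b$, and thus

$$S_a=S_b=\big(g(a,b)^{-2}+g(b,a)^{-2}\big)^{-1/2}\ge\delta/\sqrt2 .$$

Every action $c$ satisfies $S_c\le g(c,b)+S_b$. The distribution is therefore $\kappa$-balanced with

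$$\kappa=1+\sqrt2\,h(b)/\delta .\tag{4}$$

In the Gaussian construction, $\theta_b-\theta_a$ is symmetric about a nonnegative mean. Hence $g(b,a)\ge g(a,b)=h(b)$, and (4) with $\delta=h(b)$ gives $\kappa<3$.

**Existence of a pair.** For a general posterior, let $h_*:=\min_bh(b)=h(b_0)$, which we may assume is positive. Put $\delta:=h_*/3$ and $\mathcal B:=\{b:h(b)\le2h_*\}$. Say that $b$ *covers* $c$ if $g(c,b)\le\delta$.

It suffices to find $b\in\mathcal B$ and an action $a$ such that neither covers the other. Then (4) gives $\kappa\le1+6\sqrt2<10$, and a scan over all pairs finds them.

Suppose that there is no such pair. Following Landau's (1953) argument for tournaments, choose $b\in\mathcal B$ that covers the most members of $\mathcal B$. Every $c\in\mathcal B$ is covered by some member of $\mathcal B$ that $b$ covers. Otherwise $c$ would cover all those members as well as itself, contradicting the choice of $b$.

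By (3), $g(c,b)\le2\delta$ for all $c\in\mathcal B$. Taking $c=b_0$ gives $h(b)\le h_*+2\delta$. Any $c$ that covers $b$ then satisfies $h(c)\le h(b)+\delta\le2h_*$, so it lies in $\mathcal B$. Hence $b$ covers every $c\notin\mathcal B$. It follows that $h(b)\le2\delta<h_*$, a contradiction. ∎

## B Proof of Theorem 1

If $m\preceq m'$, the two observation laws are within total variation distance $1-e^{-1/T}\le1/T$. Thus $\|f_m-f_{m'}\|_\infty\le1/T$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

### B.1 Posterior mass near the truth

Let $o_s$ be the observation at round $s$, and define

$$\ell_t(m):=\prod_{s<t}\frac{P_m(o_s\mid I(s))}{P_{m^\star}(o_s\mid I(s))},\qquad Z_t:=\int\ell_t\,\mathrm d\Pi_0 .$$

Then $Z_t$ is a nonnegative supermartingale with $Z_1=1$. This is a form of the martingale property used by Liu and Li (2016).

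For $t\le T$, every model in the set of (A1) has $\ell_t(m)\ge e^{-1}$. Let $\rho_t$ be the mass of this set under $\Pi_{t-1}$. Then

$$Z_t\ge e^{-L-1},\qquad\rho_t^{-1}\le e^{L+1}Z_t,\qquad\mathbb E[\rho_t^{-1/r}]\le e^{(L+1)/r},\tag{5}$$

where the last bound follows from Jensen's inequality.

### B.2 Posterior concentration

We use a standard Hellinger argument (see Zhang, 2006). Put $\mathcal D_t(m):=\sum_{s<t}D_m^2(I(s))$. For each action,

$$\int\sqrt{P_mP_{m^\star}}=1-D_m^2/2\le e^{-D_m^2/2}.$$

Thus $\sqrt{\ell_t(m)}\,e^{\mathcal D_t(m)/2}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-1/T$ on which

$$\ell_t(\bar m)\le T^2e^{2L-\mathcal D_t(\bar m)}\qquad\text{for all }t\text{ and all }\bar m\in\mathcal M_0 .$$

Assign to each $m$ a model $\bar m$ as in (A2), so that $\ell_t(m)\le e\,\ell_t(\bar m)$. Set $\beta:=3L+2+(p+2)\log T$. On $\mathcal E$, the lower bound on $Z_t$ in (5) gives

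$$\Pi_{t-1}\big(\{m:\mathcal D_t(\bar m)>\beta\}\big)\le T^2e^{3L+2-\beta}=T^{-p}.\tag{6}$$

Let $J_a$ be the interval centered at $\mu_a$ whose length $w_t(a)$ satisfies

$$w_t(a)^2:=4(1+\beta)\max_{m\in\mathcal M_0}\frac{(f_m(a)-\mu_a)^2}{1+\mathcal D_t(m)} .$$

If $\mathcal D_t(\bar m)\le\beta$, then $f_{\bar m}(a)\in J_a$, so $\operatorname{dist}(f_m(a),J_a)\le1/T$. This distance is always at most $1$. By (6), Proposition 1 applies on $\mathcal E$ with $\eta=2/T$, $\varepsilon=1/T$ and $\rho=\rho_t$.

Write $B_t$ for the quantity in (1), and put $G_t:=2\kappa^2\big(w_t(I(t))^2+36/T^2\big)$. Let $\mathcal F_{t-1}$ be the history before round $t$. Then

$$B_t^2\le\mathbb E[G_t\mid\mathcal F_{t-1}],\qquad\sum_{t\le T}G_t\le C\kappa^2\beta d,\tag{7}$$

where the second bound holds on every path by (A3).

### B.3 Completion of the proof

The complement of $\mathcal E$ contributes at most $1$ to $\mathbb E\sum_t\sum_a\pi_{t,a}\Delta_a$. By (2), the Cauchy–Schwarz inequality, (5) and (7),

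$$\mathbb E[\mathrm{Reg}(T)]\le5+4\Big(\sum_t\mathbb E\rho_t^{-1/r}\Big)^{1/2}\Big(\sum_t\mathbb EB_t^2\Big)^{1/2}\le C\kappa e^{L/(2r)}\sqrt{\beta dT}.$$

Since $\beta\le C(L+r\log T)$, this proves the first claim.

For $r\ge2$, Ville's inequality gives $\mathbb E\sup_tZ_t^{1/r}\le1+\int_1^\infty z^{-r}\,\mathrm dz\le2$. Let $n(x)$ be the expected number of rounds with $\Delta_{I(t)}\ge x$. For $4/T\le x\le1$, inequalities (2), (5) and (7) give

$$n(x)\le1+\frac4{x^2}\,\mathbb E\Big[\max_{t\le T}\rho_t^{-1/r}\sum_{t\le T}G_t\Big]\le\frac{C\kappa^2e^{L/r}\beta d}{x^2}.$$

The final bound also holds for $x<4/T$, because $n(x)\le T$. The second claim now follows from $\mathbb E[\mathrm{Reg}(T)]=\int_0^1n(\max\{x,\Delta_{\min}\})\,\mathrm dx$. ∎

## C Proofs of Corollary 1 and Theorem 2

### C.1 Two tools

The first tool is the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). If $x_t\in\mathbb R^n$, $\|x_t\|\le1$ and $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$, then

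$$\sum_{t\le T}\min\{1,\|x_t\|_{V_t^{-1}}^2\}\le2n\log\Big(1+\frac T{n\lambda}\Big).\tag{8}$$

The second concerns a standard normal variable $Z$ with density $\phi$. For $x,z\ge0$, we have $\phi(x+z)\le e^{-z^2/2}\phi(x)$. Since $\|Z\|_p\le\sqrt p$, it follows that

$$\|(|Z|-z)_+\|_p\le\sqrt p\,e^{-z^2/(2p)}.\tag{9}$$

### C.2 Proof of Corollary 1

The observation is the whole trajectory. We verify (A1)–(A3) with $L=\mathsf S^2\mathsf AH\log(3\mathsf SHT)$ and $d=8H^2\mathsf{SA}\log(1+T)$.

For (A1), let $\gamma=1/(2HT)$. A uniform row dominates $1-\gamma$ times the true row with probability $\gamma^{\mathsf S-1}$. If all $\mathsf{SA}H$ rows do so, then $m^\star\preceq m$, because $(1-\gamma)^{-H}\le e^{1/T}$.

For (A2), let $n=\mathsf SHT$. Every row $P$ satisfies $\sum_i\lceil nP_i\rceil\le n+\mathsf S$. There is therefore a probability row $\bar P$ with entries in $(n+\mathsf S)^{-1}\mathbb Z$ and $P\le(1+\mathsf S/n)\bar P$. We have $(1+\mathsf S/n)^H\le e^{1/T}$, and there are at most $(3\mathsf SHT)^{\mathsf S}$ such rows.

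For (A3), let $x_h(a)\in\mathbb R^{\mathsf{SA}}$ be the true state–control distribution at stage $h$ under policy $a$. Let $\xi_h\in[0,1]^{\mathsf{SA}}$ list the total variation distances between the stage-$h$ rows of $m$ and $m^\star$. Let $\tau\le D_m(a)$ be the total variation distance between their trajectory laws. Coupling the trajectories until they first differ gives

$$|f_m(a)-\mu_a|\le\tau\le\sum_h\langle x_h(a),\xi_h\rangle .$$

Conversely, $\langle x_h(a),\xi_h\rangle$ is the total variation distance between the two joint laws obtained by applying the two stage-$h$ kernels to $x_h(a)$. Each of these laws is within $\tau$ of the joint law of the stage-$h$ transition under $m$. Hence $\langle x_h(a),\xi_h\rangle\le2D_m(a)$.

Put $V_{t,h}:=I/(\mathsf{SA})+\sum_{s<t}x_h(a_s)x_h(a_s)^\top$. Then $\|\xi_h\|^2_{V_{t,h}}\le4\big(1+\sum_{s<t}D_m^2(a_s)\big)$. By the Cauchy–Schwarz inequality and $\langle x_h(a),\xi_h\rangle\le1$, the $t$-th term of (A3) is at most

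$$4H\sum_h\min\big\{1,\|x_h(a_t)\|^2_{V_{t,h}^{-1}}\big\}.$$

Summing with (8) proves (A3). Theorem 1 now gives the corollary. ∎

### C.3 Proof of Theorem 2

Let $a_t$ be the vector played at round $t$. The posterior is $\mathcal N(\hat\vartheta_t,V_t^{-1})$, where $V_t=I+\sum_{s<t}a_sa_s^\top$ and $\hat\vartheta_t$ is the ridge estimate. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,

$$\|\hat\vartheta_t-\vartheta^\star\|_{V_t}\le\alpha:=1+\sqrt{2\log T+d\log(1+T/d)}\qquad\text{for all }t\le T.$$

Work on this event. Under the posterior, $V_t^{1/2}(\vartheta-\hat\vartheta_t)$ is standard normal. Consider the cube of side $1/(T\sqrt d)$ centered at $V_t^{1/2}(\vartheta^\star-\hat\vartheta_t)$. Its probability is at least

$$\rho:=(T\sqrt{2\pi d})^{-d}e^{-(\alpha+1)^2/2}\ge e^{-Cd\log T}.$$

On this cube, $\|\vartheta-\vartheta^\star\|\le1/T$, so every action value is within $1/T$ of the truth. The choice of $r$ gives $\rho^{-1/r}\le C$.

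Take $J_a$ centered at $\langle a,\hat\vartheta_t\rangle$ with length $2z\|a\|_{V_t^{-1}}$, where $z^2:=2p\log(T\sqrt p)\le Cd\log^2T$. By (9), Proposition 1 applies with $\eta=\varepsilon=1/T$.

The failure event contributes at most $2$ to the regret. Summing (2) and applying the Cauchy–Schwarz inequality gives

$$\mathbb E[\mathrm{Reg}(T)]\le C\kappa\Big[1+z\Big(T\,\mathbb E\sum_t\|a_t\|^2_{V_t^{-1}}\Big)^{1/2}\Big].$$

Each summand is at most $1$, so (8) bounds the sum by $2d\log(1+T/d)$. This proves the theorem. ∎

## D Proof of Theorem 3

### D.1 Shift-invariant advantages

We use the two-model Bernoulli instance that Liu and Li (2016) used for Thompson sampling, with a different gap. Put

$$k:=\lceil48Te^{-L/r}\rceil,\qquad\Delta:=\frac1{8\sqrt k}.$$

A safe action has mean $1/2$ in both models. A risky action has mean $1/2+\Delta$ in the true model, which has prior mass $e^{-L}$. It has mean $1/2-\Delta$ in the other model.

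Conditions (A1) and (A2) are immediate. The Hellinger distance on the risky action is at least $2\Delta$. Its $(n+1)$-th play therefore contributes at most $1/(n+1)$ to (A3), and (A3) holds.

**The exploration probability.** Let $\mathbf y_j$ have $j$ entries equal to $0$ and $r-j$ entries equal to $\Delta$. Define

$$c_j:=\psi(\Delta;\mathbf y_j)-\psi(0;\mathbf y_j)\ge0,\qquad F(q):=\sum_{j=0}^r\binom rjc_jq^j(1-q)^{r-j}.$$

Since $c_r>0$, the function $F$ is positive on $(0,1]$. Let $O$ be the posterior odds of the true model, and let $q$ be the probability of the risky action. By shift invariance,

$$s_{\rm risky}-s_{\rm safe}=\frac{O\,F(1-q)-F(q)}{1+O}.\tag{10}$$

At $q=1/2$, this has the sign of $O-1$. If $O<1$, then either $q=0$ is balanced or (10) vanishes in $(0,1/2)$. The case $O>1$ is symmetric. Algorithms of the kind described in the theorem therefore exist, and we fix one.

For $0<q\le1/2$, a termwise comparison gives

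$$F(q)\ge\Big(\frac q{1-q}\Big)^rF(1-q)\ge q^rF(1-q).$$

If such a $q$ is balanced, then (10) vanishes, and so $q\le O^{1/r}$.

**The duration of the failure.** Call a round *early* if $O\le12e^{-L}$, which is less than $1$. In an early round, $q\le\min\{1/2,\,12e^{-L/r}\}$. By Markov's inequality, the probability of at least $k$ risky plays in early rounds is at most $1/4$.

Generate the risky rewards in advance. The likelihood ratio of the first $n$ of them, in favor of the true model, is a submartingale in $n$. Its mean at $n=k$ is

$$\Big(1+\frac{4\Delta^2}{1/4-\Delta^2}\Big)^k\le e^{18k\Delta^2}\le\frac32 .$$

By Doob's inequality, it exceeds $6$ at some $n\le k$ with probability at most $1/4$.

The initial odds are at most $2e^{-L}$. Outside these two events, induction on $t$ shows that all $T$ rounds are early. Each early round has conditional expected regret at least $\Delta/2$. Hence

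$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{T\Delta}4=\frac T{32\sqrt k}.$$

Part (a) follows from $k\le49\max\{1,Te^{-L/r}\}$. ∎

### D.2 ReMax

Use Bernoulli actions $0,1,\dots,M$, and put $\gamma:=1/(4T)$. There are $M+1$ models.

- In the true model, action $0$ has mean $3/4$ and all others have mean $1/2$. Its prior mass is $e^{-L}$.
- In model $m_k$, for $k\in[M]$, action $0$ has mean $1/4$, action $k$ has mean $1/2+\gamma$, and all others have mean $1/2$. These models share the remaining prior mass equally.

Conditions (A1) and (A2) hold. In (A3), the $(n+1)$-th play of action $0$ contributes at most $1/(n+4)$, and every other play contributes at most $\gamma^2$. Thus (A3) holds as well.

Suppose that action $0$ has not been played before round $t\le T$. Then $\ell_t(m_k)\ge(1-2\gamma)^T\ge1/2$ for every $k$. Hence

$$\frac{\Pi_{t-1}(m_k)}{\Pi_{t-1}(m^\star)}\ge\frac{e^L-1}{2M}\ge\frac{11T}4 .$$

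For any $\pi$, some $k\in[M]$ has $\pi_k\le1/M$. The $M-1$ retries all miss $k$ with probability at least $1/e$. Action $0$ improves on the retries only under $m^\star$, and then by at most $1/4$. The ReMax scores therefore satisfy

$$s_k\ge\frac\gamma e\,\Pi_{t-1}(m_k)\ge\frac{11}{16e}\,\Pi_{t-1}(m^\star)>\frac14\,\Pi_{t-1}(m^\star)\ge s_0 .$$

Every balanced distribution thus gives action $0$ zero mass. By induction, it is never played, and the regret is $T/4$. ∎

## E Proof of Theorem 4

### E.1 Reward sequences and a deviation bound

Let $\mathcal O$ be the set of optimal arms, labeled so that $1\in\mathcal O$. Fix a suboptimal arm $j$ and $0<\varepsilon<\min\{1,\Delta_{\min}\}/6$. In this appendix, positive constants $c$ and $C$ may depend on the instance, $r$ and $\varepsilon$. All sums over rounds start after initialization.

As in Tong et al. (2026), generate all reward sequences in advance. Conditional on these sequences and on the history, $I(t)$ still has law $\pi_t$. Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$, and define

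$$Y:=\max_i\sup_{n\ge1}\sqrt n\,\big(|\hat\mu_{i,n}-\mu_i|-\varepsilon\big)_+,\qquad n_0:=1+Y^2/\varepsilon^2 .$$

Thus $|\hat\mu_i(t)-\mu_i|\le\varepsilon+Y/\sqrt{N_i(t)}$, which is at most $2\varepsilon$ when $N_i(t)\ge n_0$. For $y\ge0$, a union bound gives

$$\mathbb P(Y>y)\le2K\sum_{n\ge1}e^{-(y+\varepsilon\sqrt n)^2/2}\le Ce^{-y^2/2-\varepsilon y}.$$

Hence $(1+Y)^3e^{Y^2/2}$ is integrable.

### E.2 Rounds with little mass on optimal arms

Call round $t$ *bad* if $\pi_t(\mathcal O)<1/2$, and *good* otherwise. Put $v_t:=\sum_i\pi_{t,i}/N_i(t)$.

**Lemma 1.** *In every bad round, $v_t\ge1/\Xi$, where $\Xi:=C(1+Y)^3e^{Y^2/2}$.*

*Proof.* Some suboptimal arm $k$ has $\pi_{t,k}\ge1/(2K)$. If $N_k(t)<n_0$, then $v_t\ge1/(2Kn_0)$, which suffices.

Otherwise, $\theta_k\le\mu_1-2\varepsilon$ with posterior probability at least $1/2$. Independently, $\theta_1\ge\mu_1-\varepsilon$ with probability at least $\Phi(-Y)$, where $\Phi$ is the standard normal distribution function. Restricting to the event that every retry is $k$ gives

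$$S_1^{2r}\ge(2K)^{-r}\,\tfrac12\Phi(-Y)\,\varepsilon^{2r},\qquad\text{so}\qquad S_1^2\ge\Lambda^2:=\frac{\varepsilon^2\Phi(-Y)}{4K}.$$

Apply (1) and (9) to the intervals centered at $\hat\mu_i(t)$ with lengths $2z/\sqrt{N_i(t)}$. This gives

$$\Lambda\le2z\sqrt{v_t}+3\sqrt p\,e^{-z^2/(2p)} .$$

With $z^2=2p\log(6\sqrt p/\Lambda)$, we obtain $v_t\ge\Lambda^2/(16z^2)$. The lemma follows from $\Phi(-Y)\ge c(1+Y)^{-1}e^{-Y^2/2}$. ∎

**Lemma 2.** *The expected number of bad rounds up to $T$ is $o(\log T)$.*

*Proof.* By Lemma 1, this expectation is at most

$$\mathbb E\Big[\Xi\sum_{t\le T}\mathbf 1\{t\text{ bad}\}\,v_t\Big]=\mathbb E[\Xi\,U_T],\qquad U_T:=\sum_{t\le T}\frac{\mathbf 1\{t\text{ bad}\}}{N_{I(t)}(t)}\le K(1+\log T).$$

By Lévy's conditional Borel–Cantelli lemma, almost surely every arm satisfies either $N_i(t)\to\infty$ or $\pi_{t,i}\to0$. Hence $v_t\to0$ almost surely. Lemma 1 then shows that there are almost surely finitely many bad rounds, so $U_T/\log T\to0$. Since $\Xi$ is integrable, dominated convergence completes the proof. ∎

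### E.3 Counting pulls in good rounds

Let $n(t):=\sum_{i\in\mathcal O}N_i(t)$. Each good round increases $n(t)$ with conditional probability at least $1/2$. For every $n$, therefore,

$$\mathbb E\big[\#\{t\text{ good}:n(t)=n\}\mid\text{reward sequences}\big]\le2 .\tag{11}$$

Define

$$n_T:=\frac{2r\log T}{(1-\varepsilon)(\Delta_j-5\varepsilon)^2}.$$

By (11), the expected number of good rounds with $n(t)<Kn_0$ is at most $2K\,\mathbb E n_0=O(1)$. The expected number of pulls of $j$ with $N_j(t)<\max\{n_0,n_T\}$ is at most $n_T+O(1)$.

Consider any remaining good round with $\pi_{t,j}>0$. Let $i$ be the most frequently pulled optimal arm, so that $N_i(t)\ge n(t)/K\ge n_0$. Write $R:=\max_a\theta_a-\min_a\theta_a$.

Consider the difference $(\theta_i-W)_+^p-(\theta_j-W)_+^p$. On $\{\theta_i\ge\theta_j\}$, it is nonnegative, and it equals $(\theta_i-\theta_j)^p$ if every retry is $j$. Elsewhere it is at least $-R^p$. Balance gives $s_i\le s_j$, and hence

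$$\pi_{t,j}^r\,\mathbb E_{\Pi_{t-1}}(\theta_i-\theta_j)_+^p\le\mathbb E_{\Pi_{t-1}}\big[R^p\,\mathbf 1\{\theta_j>\theta_i\}\big].$$

By Jensen's inequality, the expectation on the left is at least $(\Delta_j-4\varepsilon)^p$. By Hölder's inequality, the right side is at most $C(1+Y)^p\,\Pi_{t-1}(\theta_j>\theta_i)^{1-\varepsilon}$. Comparing both samples with the level $\mu_1-3\varepsilon$ gives

$$\Pi_{t-1}(\theta_j>\theta_i)\le e^{-n(t)\varepsilon^2/(2K)}+T^{-r/(1-\varepsilon)} .$$

It follows that

$$\pi_{t,j}\le C(1+Y)^2\big(e^{-cn(t)}+1/T\big).$$

By (11), the remaining good rounds contribute $O(1)$ expected pulls of $j$.

Together with Lemma 2, this gives $\mathbb E[N_j(T+1)]\le n_T+o(\log T)$. Letting $\varepsilon\downarrow0$ proves the upper bound.

Any algorithm whose regret is $o(T^a)$ for every $a>0$ on every Gaussian instance satisfies $\liminf_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge\sum_{j:\Delta_j>0}2/\Delta_j$ (Lai and Robbins, 1985). The upper bound shows that Power ReMax is such an algorithm. This gives the limit for $r=1$. ∎

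## F Proof of Theorem 5

Let $\mathcal I$ be the random set of arms that are pulled infinitely often. Almost surely, the posterior converges to a product law $\Pi_\infty$. Its $i$-th marginal is the point mass at $\mu_i$ if $i\in\mathcal I$, and a nondegenerate Gaussian otherwise.

Each $s_a(\pi)$ is a polynomial in $\pi$. Its coefficients converge, because $\psi$ is continuous and has at most exponential growth. The scores therefore converge to those of $\Pi_\infty$, uniformly in $\pi$.

### F.1 Sufficiency

Suppose that $\psi$ is forgiving, and let $\pi$ be a limit point of $(\pi_t)$. By uniform convergence, $\pi$ is balanced for $\Pi_\infty$. By the conditional Borel–Cantelli lemma, it is supported on $\mathcal I$.

Let $i\in\mathcal I$ attain $x:=\max_{a\in\mathcal I}\mu_a$. If some $j\in\operatorname{supp}\pi$ had $\mu_j<x$, monotonicity would give

$$s_i-s_j\ge\pi_j^r\big[\psi(x;\mu_j\mathbf 1)-\psi(\mu_j;\mu_j\mathbf 1)\big]>0 .$$

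This contradicts balance, so every supported arm has mean $x$. Any arm $k\notin\mathcal I$ would then satisfy

$$s_k-s_i=\mathbb E\big[\psi(\theta_k;x\mathbf 1)-\psi(x;x\mathbf 1)\big]>0 .$$

Indeed, the integrand vanishes when $\theta_k\le x$, because $\psi$ is forgiving. It is positive when $\theta_k>x$, which has positive probability. This again contradicts balance.

Hence $\mathcal I=[K]$, and every limit point is supported on optimal arms. Thus $\sum_a\pi_{t,a}\Delta_a\to0$ almost surely. Bounded convergence gives $\mathbb E[\mathrm{Reg}(T)]=o(T)$.

### F.2 Necessity

If $\psi$ is not forgiving, there are $y<x$ with $\psi(y;x\mathbf 1)<\psi(x;x\mathbf 1)$. Consider the instance $(\mu_1,\mu_2)=(x,y)$. On the event $\mathcal I=\{1,2\}$, the limiting scores satisfy

$$s_1-s_2\ge\pi_1^r\big[\psi(x;x\mathbf 1)-\psi(y;x\mathbf 1)\big]+\pi_2^r\big[\psi(x;y\mathbf 1)-\psi(y;y\mathbf 1)\big].$$

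The right side is bounded away from zero, uniformly in $\pi$. So arm $2$ eventually receives zero mass, which contradicts $2\in\mathcal I$. The event $\mathcal I=\{1,2\}$ therefore has probability zero.

It follows that, for some arm $i$ and integer $n$, arm $i$ is pulled exactly $n$ times in total with positive probability. This event is determined by the first $n$ rewards of arm $i$, the rewards of the other arm, and the algorithm's random draws.

Now change $\mu_i$ so that it exceeds the other mean by $1$. The new joint law of these variables is equivalent to the old one, so the event still has some probability $q>0$. On the new instance, $\mathbb E[\mathrm{Reg}(T)]\ge q(T-n)$.

### F.3 Two-draw objectives

Maximizing the objective is a $\psi$-algorithm with $\psi=u$. By symmetry, $u$ is forgiving exactly when $u(x,y)=\varphi(\max\{x,y\})$, where $\varphi(x):=u(x,x)$. In that case, the condition $u(x,y)>u(y,y)$ for $x>y$ says that $\varphi$ is strictly increasing. This completes the proof of Theorem 5. ∎
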